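\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[ruled]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{The linear optimization cost of\\ nonexpansive projection methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many linear optimization (LO) calls are needed when the projections in a projection method are computed by the conditional gradient method. The method may be any map $T$ built, by compositions, convex combinations and products, from explicit nonexpansive maps and the reflections in $m$ compact convex sets whose diameters add up to at most $D$. This covers cyclic and averaged projections, and the Douglas--Rachford and Dykstra methods for two sets. If $T$ has a fixed point within a known distance $\rho\ge\eps$ of the starting point, we find $z$ with $\|z-T(z)\|\le\eps$ using $O(\rho/\eps)$ iterations and $O(m\rho/\eps+D^2\eps^{-2}\log^2(2\rho/\eps))$ LO calls. For $m\rho\eps\le D^2$, this exceeds the standard bound for a \emph{single} $\eps$-accurate iteration only by the squared logarithm. That factor is necessary: in high dimension, if $\eps\le D/(60\sqrt m)$ and $\rho\ge18\eps$, every deterministic algorithm needs $\Omega(D^2\eps^{-2}\log^2(\rho/\eps))$ calls in the worst case. The same proofs determine, up to a constant factor, the deterministic high-dimensional complexity of finding near-stationary points of Lipschitz convex functions. We also treat maps without fixed points whose minimal displacement is attained, and parallel methods with many sets.
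\end{abstract}

\noindent{\bf Keywords:} Projection methods, conditional gradient method, inexact projections, nonexpansive maps, oracle complexity.

\noindent{\bf AMS:} 65K05, 90C25, 90C60, 47H09.

\section{Introduction}

A \emph{projection method} for a convex feasibility or best approximation problem repeats a map $T$ assembled from projections onto given convex sets. For the classical methods $T$ is nonexpansive, and running the method to a tolerance $\eps>0$ means solving the following problem:
\begin{equation}\label{eq:P}
\text{find } z \text{ such that } \|z-T(z)\|\le\eps .
\end{equation}
On many sets, linear optimization (LO) is much cheaper than projection. D\'iaz Mill\'an, Ferreira and Prudente \cite{DFP} therefore replaced the projections in the alternating projection method by feasible inexact ones, computed with the conditional gradient (CondG) method \cite{FW}. They proved convergence for intersecting and for disjoint sets. They also proposed extending the idea to several sets and to other methods, including averaged projections and Dykstra's method. A Douglas--Rachford version appeared in \cite{DFU}.

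The value of this approach depends on its total number of LO calls, and the obvious estimate is discouraging. One $\eps$-accurate projection onto a set of diameter $D$ costs up to order $D^2/\eps^2$ CondG steps \cite{Jaggi}. Even with exact evaluations, a general nonexpansive map with a fixed point at distance $\rho$ requires order $\rho/\eps$ iterations \cite{Lieder,PR}. The product is $\rho D^2/\eps^3$. Braun, Pokutta and Weismantel \cite{BPW} avoided this multiplication of costs for the intersection of two sets, where they obtained $O(D^2/\eps^2)$ calls by minimizing $\|x-y\|^2$ directly. Such an objective is not available in general. For instance, the limit cycles of projections onto three or more sets have no variational characterization \cite{BCC}.

Our aim is to determine the LO cost of Problem~\eqref{eq:P} for the whole class of \emph{projection operators} of Definition~\ref{def:op}. Let $T$ involve $m$ compact sets whose diameters add up to at most $D$, and let a fixed point lie within a known distance $\rho\ge\eps$ of the starting point. Our main result is that the worst-case number of LO calls of the best deterministic algorithm is
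\begin{equation}\label{eq:main}
\Theta\Big(\frac{D^2}{\eps^2}\log^2\frac{\rho}{\eps}\Big),
\qquad\text{provided that}\quad \eps\le\frac{D}{60\sqrt m},\quad 18\eps\le\rho\le\frac{D^2}{m\eps},
\end{equation}
and the dimension is large enough. The upper bound (Theorem~\ref{th:upper}) is attained by the \emph{re-anchored conditional gradient (RCondG) method}, which uses the inexact projections of \cite{DFP} and performs only $O(\rho/\eps)$ iterations. The lower bound (Theorem~\ref{th:lower}) holds, for $m=1$, already for Dykstra's method applied to a convex set and a line. It is a worst case over operators; special problems, such as that of \cite{BPW}, can be cheaper.

We prove three further results. If $T$ has no fixed point but attains its minimal displacement, RCondG approximates the minimal displacement vector (Theorem~\ref{th:nofix}). For an $L$-Lipschitz convex function with a minimizer within distance $\rho$, getting within $\delta$ of a point with a subgradient of norm at most $\eps$ takes $\Theta(L^2\eps^{-2}\log^2(\rho/\delta))$ subgradients, deterministically and in high dimension, when $\eps\le L/30$ and $\rho\ge6\delta$ (Theorem~\ref{th:stat}). Finally, if each projection of a parallel method is allowed an error $\eps$ and only LO calls are counted, the number of calls per set depends only polylogarithmically on $m$ (Theorem~\ref{th:many}).

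Several ingredients come from earlier work. Anchoring is due to Browder and Halpern \cite{Browder,Halpern}. Balancing inner tolerances against the number of outer steps is the idea of conditional gradient sliding \cite{LZ}. That work bounds objective values, and the LO methods of \cite{JN} bound gap functions of variational inequalities; in general such a bound controls only the square of the residual in \eqref{eq:P}. Geometrically increasing regularization was introduced by Allen-Zhu \cite{AZ} to make gradients small. It was adapted to nonsmooth functions in \cite{DD} and to monotone problems in \cite{CL}; see also \cite{Foster,Zhou}. The analysis of \cite{AZ,DD} adds the errors of the stages, which leads to a cubic logarithmic factor. We discard old anchors and show that the errors add in squares. Our lower bound uses a resisting oracle \cite{NY}, as was done for LO oracles in \cite{GL}; the new element is the hard set. For near-stationarity with exact subgradients, the lower bounds known to us are of order $L^2/\eps^2+\log(\rho/\delta)$, see \cite{KS}. One multiplicative logarithm was known to be necessary for noisy gradients \cite{Foster}.

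Section~\ref{sec:pre} collects preliminary facts, and Section~\ref{sec:condg} recalls the CondG method and defines projection operators. Section~\ref{sec:method} analyzes the RCondG method. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:many} treats many sets, and Section~\ref{sec:conc} lists open questions.

\bigskip
\noindent{\bf Notation.} All spaces are finite dimensional and Euclidean. For a closed convex set $C$, we write $P_C$ for the projection, $R_C:=2P_C-I$ for the reflection and $N_C(x)$ for the normal cone. An \emph{LO call} for a compact set $C$ returns some minimizer over $C$ of a given linear function. The $i$-th coordinate of $x$ is $[x]_i$.

\section{Preliminaries}\label{sec:pre}

We start with standard properties of nonexpansive maps.

\begin{lemma}\label{le:facts}
Let $T:E\to E$ be nonexpansive and $G:=I-T$.
\begin{enumerate}
\item[(i)] $G$ is monotone and $2$-Lipschitz.
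\item[(ii)] For $\lambda>0$ and $a\in E$, the equation $z+\lambda G(z)=a$ has a unique solution $Z_\lambda(a)$, the fixed point of $z\mapsto(a+\lambda T(z))/(1+\lambda)$. The map $Z_\lambda$ is nonexpansive and fixes each point of $\Fix T$. If $\Fix T\ne\varnothing$, then $Z_\lambda(a)\to P_{\Fix T}(a)$ as $\lambda\to\infty$.
\item[(iii)] The closure of $G(E)$ is convex. Its element of least norm $v_T$, the minimal displacement vector, satisfies $\|G(z)-v_T\|^2\le\|G(z)\|^2-\|v_T\|^2$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) and (ii) see \cite[Chapters 20 and 23]{BC}; the limit is Browder's theorem \cite{Browder}. The convexity in (iii) is due to Pazy \cite{Pazy}. It gives $\langle v_T,G(z)-v_T\rangle\ge0$, which is the stated inequality.
\end{proof}

The next elementary estimate is the reason why errors will add in squares.

\begin{lemma}\label{le:pyth}
If $\lambda>0$, $z+\lambda g=a$ and $\langle g-\bar g,z-\bar z\rangle\ge0$, then
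$\|g\|^2\le\|\bar g\|^2+\|a-\bar z\|^2/\lambda^2$.
\end{lemma}
\begin{proof}
Put $r:=(a-\bar z)/\lambda$. Then $z-\bar z=\lambda(r-g)$, so $\langle g-\bar g,g-r\rangle\le0$. Now use the identity
$\|g\|^2+\|g-\bar g-r\|^2=\|\bar g\|^2+\|r\|^2+2\langle g-\bar g,g-r\rangle$.
\end{proof}

\section{Conditional gradient (CondG) method}\label{sec:condg}

Let $C$ be a compact convex set of which one point is known. Algorithm~\ref{alg:condg} is the procedure of \cite{DFP}, with a constant tolerance $\varphi>0$.

\begin{algorithm}[H]
\begin{description}
\item[Step 0.] Take $w_0\in C$ and set $\ell\gets0$.
\item[Step 1.] By one LO call, find $y_\ell\in\arg\max_{y\in C}\langle v-w_\ell,y\rangle$. Put $g_\ell:=\langle v-w_\ell,y_\ell-w_\ell\rangle$.
\item[Step 2.] If $g_\ell\le\varphi$, then {\bf stop} and return $w_\ell$.
\item[Step 3.] Let $w_{\ell+1}$ be the point of the segment $[w_\ell,y_\ell]$ nearest to $v$. Set $\ell\gets\ell+1$ and go to Step 1.
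\end{description}
\caption{$\mathrm{CondG}_C(\varphi,v)$}\label{alg:condg}
\end{algorithm}

The output $w$ is a \emph{feasible inexact projection} of $v$, that is,
\begin{equation}\label{eq:inexact}
w\in C,\qquad\langle v-w,y-w\rangle\le\varphi\quad\text{for all }y\in C.
\end{equation}
The following bound is well known \cite{Jaggi,LZ}. We include a proof to fix the constants.

\begin{lemma}\label{le:condg}
If $C$ has diameter at most $d$, then Algorithm~\ref{alg:condg} makes at most $2+4d^2/\varphi$ LO calls.
\end{lemma}
\begin{proof}
Let $h_\ell:=(\|w_\ell-v\|^2-\|P_C(v)-v\|^2)/2$. Convexity gives $h_\ell\le g_\ell$. If iteration $\ell$ does not stop, then
\[
0\le h_{\ell+1}\le h_\ell-\alpha g_\ell+\alpha^2d^2/2\qquad\text{for all }\alpha\in[0,1].
\]
Taking $\alpha=2/(\ell+2)$ gives $h_1\le d^2/2$ and, by induction, $h_\ell\le2d^2/(\ell+2)$ for $\ell\ge1$. If $\varphi\ge d^2$, the choice $\ell=\alpha=1$ rules out $g_1>\varphi$, so two calls suffice. Otherwise, $h_\ell\le\varphi$ once $\ell\ge\lceil2d^2/\varphi\rceil$. The choice $\alpha=\varphi/d^2$ shows that each further iteration that does not stop decreases $h_\ell$ by more than $\varphi^2/(2d^2)$. Hence there are fewer than $2d^2/\varphi$ of them.
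\end{proof}

\begin{definition}\label{def:op}
Let $C_1,\dots,C_m$ be compact convex sets with known diameter bounds $d_i>0$, and let $D:=d_1+\dots+d_m$. A \emph{projection operator} is a map $T:E\to E$ given by a finite formula of the following kind. Its ingredients are the reflections $R_{C_1},\dots,R_{C_m}$, each used once, and arbitrary nonexpansive maps that can be evaluated exactly. Its operations are composition, convex combination and the product $(T_1\times T_2)(z_1,z_2):=(T_1(z_1),T_2(z_2))$.

For $\varphi>0$, the \emph{inexact evaluation} $T_\varphi(z)$ is obtained by replacing each $R_{C_i}(v)$ in the formula with $2\,\mathrm{CondG}_{C_i}(\varphi d_i/D,v)-v$. We call one such evaluation an \emph{iteration}.
\end{definition}

A set that is used several times is listed several times. A closed convex set with an easy exact projection, bounded or not, enters as an explicit map and contributes to neither $m$ nor $D$. Thus both settings of \cite{DFP} are included.

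\begin{lemma}\label{le:eval}
A projection operator $T$ is nonexpansive. Computing $T_\varphi(z)$ takes at most $2m+4D^2/\varphi$ LO calls, and
\begin{equation}\label{eq:eval}
\|T_\varphi(z)-T(z')\|^2\le\|z-z'\|^2+4\varphi\qquad\text{for all }z'.
\end{equation}
\end{lemma}
\begin{proof}
Reflections are nonexpansive, and the three operations preserve this property. The count follows by summing Lemma~\ref{le:condg} over the sets. Let $w$ satisfy \eqref{eq:inexact}, and put $w':=P_C(v')$, $u:=v-w$ and $u':=v'-w'$. Then $\langle u-u',w-w'\rangle\ge-\varphi$, and so
\[
\|(2w-v)-R_C(v')\|^2=\|v-v'\|^2-4\langle u-u',w-w'\rangle\le\|v-v'\|^2+4\varphi .
\]
Under composition and product, the additive terms in such inequalities add. Under convex combination they are averaged, since $\|\cdot\|^2$ is convex. The tolerances sum to $\varphi$, so \eqref{eq:eval} follows by induction on the formula.
\end{proof}

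In particular, one $\eps$-accurate evaluation of $T$ costs at most $2m+16D^2/\eps^2$ calls.

\begin{example}\label{ex:ops}
Since $P_C=(I+R_C)/2$ and $I-P_C=(I-R_C)/2$, the following are projection operators.
\begin{enumerate}
\item[(a)] Cyclic projections $P_{C_m}\cdots P_{C_1}$ and averaged projections $\frac1m\sum_iP_{C_i}$. By Brouwer's theorem they have fixed points whether or not the sets intersect.
\item[(b)] The Douglas--Rachford operator $(I+R_BR_A)/2$. Here $R_B$ may be replaced by the reflected resolvent of a maximal monotone operator, which covers monotone variational inequalities on $A$.
\item[(c)] The operator $z\mapsto a-(I-P_B)\big(a-(I-P_A)(z)\big)$. Its iterates starting at $a$ are the points that Dykstra's method projects onto $A$ when it computes $P_{A\cap B}(a)$.
\end{enumerate}
\end{example}

\section{The RCondG method}\label{sec:method}

Let $T$ be a projection operator and $G:=I-T$. Stage $j$ of the method approximates the point
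\[
z^j:=Z_{\lambda_j}(a^j),\qquad \lambda_j:=2^{J-j},
\]
and the result becomes the next anchor $a^{j+1}$. Early stages use many rough projections, and late stages use a few accurate ones.

\begin{algorithm}[H]
\begin{description}
\item[Step 0.] Take $a^0\in E$, an integer $J\ge0$, a bound $b>0$ and forcing parameters $\delta_0,\dots,\delta_J>0$. Set $j\gets0$.
\item[Step 1.] Set $z\gets a^j$ and $\eta\gets b$.
\item[Step 2.] If $\eta\le\delta_j$, go to Step 4.
\item[Step 3.] With $\varphi:=\lambda_j\eta^2/16$, repeat $2\lambda_j$ times the update
\[
z\gets\frac{a^j+\lambda_jT_\varphi(z)}{1+\lambda_j}.
\]
Set $\eta\gets\eta/2$ and go to Step 2.
\item[Step 4.] Put $a^{j+1}:=z$. If $j=J$, then {\bf stop} and return $a^{J+1}$. Otherwise set $j\gets j+1$ and go to Step 1.
\end{description}
\caption{Re-anchored conditional gradient (RCondG) method}\label{alg:r}
\end{algorithm}

\begin{lemma}\label{le:stage}
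Suppose that $\|G(z^j)\|\le b$ and $\delta_j<b$. Then $\|a^{j+1}-z^j\|\le\lambda_j\delta_j$. Stage $j$ performs $I_j:=2\lambda_j\lceil\log_2(b/\delta_j)\rceil$ iterations and at most $2mI_j+171D^2/\delta_j^2$ LO calls.
\end{lemma}
\begin{proof}
Write $\lambda:=\lambda_j\ge1$ and $\theta:=\lambda/(1+\lambda)$. We show that $\|z-z^j\|\le\lambda\eta$ at every visit to Step 2. At the first visit, $\|a^j-z^j\|=\lambda\|G(z^j)\|\le\lambda b$. By \eqref{eq:eval}, an update from $z$ to $z^+$ satisfies
\[
\|z^+-z^j\|^2\le\theta^2\big(\|z-z^j\|^2+4\varphi\big).
\]
We have $\theta^\lambda\le1/2$ and $\theta^2/(1-\theta^2)\le\lambda/2$. Hence after $2\lambda$ updates the squared distance is at most $\lambda^2\eta^2/16+2\lambda\varphi\le(\lambda\eta/2)^2$. This proves the first assertion.

Step 3 is executed $\lceil\log_2(b/\delta_j)\rceil$ times. By Lemma~\ref{le:eval}, each execution takes at most $4m\lambda+128D^2/\eta^2$ calls. The values of $\eta$ used there halve and exceed $\delta_j$, so their inverse squares sum to at most $4/(3\delta_j^2)$.
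\end{proof}

Given $\rho\ge\eps>0$, we take $J:=\lceil\log_2(4\rho/\eps)\rceil$ and one of two forcing sequences:
\begin{equation}\label{eq:forcing}
\text{(F1)}\quad\delta_j^2:=\frac{\eps^2}{64}\Big(2^{-j}+\frac1{J+1}\Big),\qquad\qquad
\text{(F2)}\quad\delta_j^2:=\frac{\eps^2}{64(J+1)}.
\end{equation}

\begin{lemma}\label{le:run}
Suppose that $G(\bar z)=v_T$ for some $\bar z$ with $\|a^0-\bar z\|\le\rho$, and that $b\ge\|v_T\|+\eps$. With either choice in \eqref{eq:forcing}, the hypotheses of Lemma~\ref{le:stage} hold at every stage, and $\|G(a^{J+1})-v_T\|\le\eps$. If $\mathcal I$ is the total number of iterations, the number of LO calls is at most
\begin{equation}\label{eq:calls}
2m\mathcal I+11000\,\frac{D^2}{\eps^2}\log_2^2\frac{16\rho}{\eps}.
\end{equation}
With \textup{(F1)}, we have $\mathcal I\le\big(144+32\log_2(b/\eps)\big)\rho/\eps$.
\end{lemma}
\begin{proof}
Both choices satisfy $\sum_j\delta_j^2\le3\eps^2/64$ and $\delta_j\le\eps/4$. We claim that
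\begin{equation}\label{eq:creep}
\|G(z^j)\|^2\le\|v_T\|^2+\frac{\eps^2}{16}+4\sum_{i<j}\delta_i^2\le\|v_T\|^2+\frac{\eps^2}4,\qquad j=0,\dots,J.
\end{equation}
For $j=0$, apply Lemma~\ref{le:pyth} to the pairs $(z^0,G(z^0))$ and $(\bar z,v_T)$, and use $\rho/\lambda_0\le\eps/4$. If \eqref{eq:creep} holds for $j$, then $\|G(z^j)\|\le b$, so Lemma~\ref{le:stage} applies. For $j<J$, Lemma~\ref{le:pyth} then gives
\[
\|G(z^{j+1})\|^2\le\|G(z^j)\|^2+\|a^{j+1}-z^j\|^2/\lambda_{j+1}^2\le\|G(z^j)\|^2+4\delta_j^2 .
\]
This proves \eqref{eq:creep}. By Lemma~\ref{le:facts} (iii), $\|G(z^J)-v_T\|\le\eps/2$. Since $\lambda_J=1$ and $G$ is $2$-Lipschitz, we get $\|G(a^{J+1})-v_T\|\le\eps/2+2\delta_J\le\eps$.

The bound \eqref{eq:calls} follows from $\sum_j\delta_j^{-2}\le64(J+1)^2/\eps^2$ and $J+1\le\log_2(16\rho/\eps)$. With (F1) we have $\delta_j\ge2^{-j/2}\eps/8$, and therefore
\[
\mathcal I\le2^{J+1}\sum_{j\ge0}2^{-j}\big(\log_2(b/\eps)+4+j/2\big)\le\frac{16\rho}{\eps}\big(2\log_2(b/\eps)+9\big).\qedhere
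\]
\end{proof}

\subsection{The RCondG method for operators with fixed points}

In this subsection we assume that $\Fix T\ne\varnothing$ and $\dist(a^0,\Fix T)\le\rho$, where $\rho\ge\eps$. We take $b:=\eps$.

\begin{theorem}\label{th:upper}
With \textup{(F1)}, the RCondG method solves Problem~\eqref{eq:P} in at most $144\rho/\eps$ iterations and
\[
288\,\frac{m\rho}{\eps}+11000\,\frac{D^2}{\eps^2}\log_2^2\frac{16\rho}{\eps}
\]
LO calls.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:run} with $v_T=0$.
\end{proof}

Slightly more iterations make the outputs converge to the nearest fixed point.

\begin{corollary}
With \textup{(F2)}, the method solves Problem~\eqref{eq:P} in $\mathcal I=O\big((\rho/\eps)\log\log(16\rho/\eps)\big)$ iterations, with the number of LO calls bounded by \eqref{eq:calls}. For fixed $a^0$ and $\rho$, its output converges to $z^*:=P_{\Fix T}(a^0)$ as $\eps\to0$.
\end{corollary}
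\begin{proof}
The first assertion follows from Lemmas~\ref{le:stage} and \ref{le:run}. By Lemma~\ref{le:facts} (ii), $\|z^j-z^*\|\le\|a^j-z^*\|$. Hence
\[
\|a^{J+1}-z^*\|\le\|z^0-z^*\|+\sum_{j=0}^J\lambda_j\delta_j\le\|Z_{2^J}(a^0)-z^*\|+\frac{2\rho}{\sqrt{J+1}},
\]
and both terms tend to zero.
\end{proof}

\subsection{The RCondG method for operators without fixed points}

\begin{theorem}\label{th:nofix}
Suppose that $\bar z-T(\bar z)=v_T$ for some $\bar z$ within distance $\rho\ge\eps$ of $a^0$, and let $\nu\ge\|v_T\|$. With \textup{(F1)} and $b:=\nu+\eps$, the RCondG method returns $z$ with $\|z-T(z)-v_T\|\le\eps$. It performs $\mathcal I\le\big(144+32\log_2(1+\nu/\eps)\big)\rho/\eps$ iterations, and its number of LO calls is bounded by \eqref{eq:calls}.
\end{theorem}
\begin{proof}
This is Lemma~\ref{le:run} with the stated value of $b$.
\end{proof}

One extra iteration provides a valid $\nu$, namely $\|a^0-T_{\eps^2/4}(a^0)\|+\eps$. As an example, let $T$ be the Douglas--Rachford operator of two disjoint sets, with $A$ compact. Then $G(z)=P_A(z)-P_B(R_A(z))\in A-B$, and $G(\bar z)=P_{A-B}(0)$ at any point $\bar z\in A$ nearest to $B$. So $v_T$ is the gap vector between the sets. If $a^0\in A$, any $\rho\ge\eps$ that bounds the diameter of $A$ can be used.

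\section{Lower bounds for the number of LO calls}\label{sec:lower}

In this section an algorithm is deterministic and has unlimited computing power. It knows the explicit maps in $T$, the parameters, and one point of each set. It learns about the sets only through LO calls.

\subsection{A set whose normal vectors decay slowly}

We construct a set that reveals one coordinate per LO call, while its normal vectors near an axis depend on all coordinates. Fix an integer $k\ge1$ and $\gamma\in(0,1)$. Put $q:=\gamma/\sqrt{2k}$ and
\[
\psi(\alpha):=\alpha+\frac{q\alpha}{1-\alpha},\qquad
\Gamma:=\{(\alpha,\beta):0\le\alpha<1,\ \psi(\alpha)\le\beta\le2\}.
\]
The set $\Gamma$ is compact, convex and contains $(0,0)$. For $\xi=((\alpha_i,\beta_i))_{i=1}^{2k}\in\Gamma^{2k}$, set $\alpha_{2k+1}:=0$ and define $x(\xi)\in\R^{2k+1}$ by
\[
[x(\xi)]_0:=\gamma\alpha_1,\qquad[x(\xi)]_i:=\alpha_{i+1}-\beta_i,\quad i=1,\dots,2k.
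\]
For $u\in\R^{2k+1}$, write $\tilde u_0:=\gamma[u]_0$ and $\tilde u_i:=[u]_i$ for $i\ge1$. Then
\begin{equation}\label{eq:pair}
\langle u,x(\xi)\rangle=\sum_{i=1}^{2k}(\alpha_i\tilde u_{i-1}-\beta_i\tilde u_i).
\end{equation}
For $t=1,\dots,2k$, let
\[
\Xi_t:=\Big\{\xi\in\Gamma^{2k}:(\alpha_i,\beta_i)=(0,0)\text{ for }i>t,\ \ \sum_{i=1}^{t-1}[x(\xi)]_i^2\le1\Big\},
\qquad X:=\operatorname{conv}\bigcup_{t=1}^{2k}x(\Xi_t).
\]

\begin{lemma}\label{le:X}
The compact convex set $X$ has the following properties.
\begin{enumerate}
\item[(i)] It contains $0$ and has diameter at most $5$. Moreover, $0\le[x]_0\le\gamma$ on $X$, and $(1,\gamma,\dots,\gamma)\in N_X(0)$.
\item[(ii)] If $1\le t\le2k$ and $[u]_i=0$ for all $i\ge t$, then $\langle u,\cdot\rangle$ has a maximizer $x$ on $X$ with $[x]_i=0$ for all $i>t$.
\item[(iii)] Let $x\in X$ satisfy $\sum_{i\ge1}[x]_i^2\le\gamma^2$, and let $u\in N_X(x)$ satisfy $[u]_0\ge0$. Then
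\[
[u]_i\ge\gamma\exp\big(-4\gamma\sqrt{2k}\big)\,[u]_0,\qquad i=1,\dots,2k.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $x(0)=0$ and $0\le\alpha_1<1$. For $\xi\in\Xi_t$, $\|x(\xi)\|^2\le\gamma^2+1+\beta_t^2\le6$, and $2\sqrt6<5$. For $u=(1,\gamma,\dots,\gamma)$, the sum \eqref{eq:pair} equals $\gamma\sum_i(\alpha_i-\beta_i)\le0$.

(ii) Take a maximizer $x(\xi)$ with $\xi\in\Xi_{t'}$. If $t'\le t$, it has the required form. Otherwise, replace the pairs $(\alpha_i,\beta_i)$ with $i>t$ by zero. This does not change \eqref{eq:pair} or the coordinates $1,\dots,t-1$ of $x(\xi)$. So the new $\xi$ belongs to $\Xi_t$ and also gives a maximizer.

(iii) Since $\Gamma^{2k}$ is convex and $x(\cdot)$ is linear, $x=x(\xi)$ for some $\xi\in\Gamma^{2k}$. Since $\gamma<1$, every point of $\Gamma^{2k}$ close to $\xi$ belongs to $\Xi_{2k}$. Hence $\xi$ is a local maximizer of \eqref{eq:pair} on $\Gamma^{2k}$. We have $\beta_i=\alpha_{i+1}-[x]_i<2$, so for small $\tau>0$ the pair
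\[
\big(\alpha_i+\tau,\ \beta_i+\psi(\alpha_i+\tau)-\psi(\alpha_i)\big)
\]
lies in $\Gamma$. Put $s_i:=1-\alpha_i\in(0,1]$. Differentiating \eqref{eq:pair} at $\tau=0$ gives
\[
\tilde u_{i-1}\le\psi'(\alpha_i)\,\tilde u_i=(1+q/s_i^2)\,\tilde u_i .
\]
As $\tilde u_0\ge0$, it follows that $\tilde u_i\ge\exp(-H)\tilde u_0$ for all $i$, where $H:=\sum_{i=1}^{2k}q/s_i^2$.

It remains to bound $H$. The constraint $\psi(\alpha_i)\le\beta_i=\alpha_{i+1}-[x]_i$ reads $q/s_i+s_{i+1}-s_i\le q-[x]_i$. Dividing by $s_i$ and summing, we obtain
\[
H+\sum_{i=1}^{2k}\Big(\frac{s_{i+1}}{s_i}-1\Big)\le\sum_{i=1}^{2k}\frac{q-[x]_i}{s_i}.
\]
The sum on the left is at least $\sum_i\ln(s_{i+1}/s_i)=\ln(1/s_1)\ge0$. By the Cauchy--Schwarz inequality, the right side is at most $(q\sqrt{2k}+\gamma)\sqrt{H/q}=2\gamma\sqrt{H/q}$. Therefore $H\le4\gamma^2/q=4\gamma\sqrt{2k}$.
\end{proof}

We now hide the coordinates. Fix a unit vector $e\in\R^n$ and write $x^\perp:=x-\langle e,x\rangle e$.

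\begin{lemma}\label{le:resist}
Let $k\ge1$, $n\ge3k+2$, $0<\eps_0<d/5$ and $\gamma:=5\eps_0/d$. There is a rule for answering LO calls with the following property. After any finite sequence of calls followed by the choice of a point $z$, all answers are correct for some compact convex set $C\subset\R^n$, containing $0$ and of diameter at most $d$, such that:
\begin{enumerate}
\item[(i)] $0\le\langle e,x\rangle\le\eps_0$ on $C$, and $e+\bar y\in N_C(0)$ for some $\bar y\perp e$ with $\|\bar y\|=\gamma\sqrt{2k}$;
\item[(ii)] if there were at most $k$ calls, then there is a subspace $V$, orthogonal to $e$ and $z$, such that
\[
\|P_V(u)\|\ge\gamma\sqrt k\,\exp\big(-4\gamma\sqrt{2k}\big)\langle e,u\rangle
\quad\text{whenever } x\in C,\ \|x^\perp\|\le\eps_0,\ u\in N_C(x).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We take $C:=(d/5)UX$, where the orthonormal columns $p_0=e,p_1,\dots,p_{2k}$ of $U$ are chosen during the calls. Suppose that call number $t\le k$ asks to maximize $\langle c^t,\cdot\rangle$. Choose $p_t$ orthogonal to $p_0,\dots,p_{t-1}$ and to $c^1,\dots,c^t$. All later columns will also be orthogonal to $c^1,\dots,c^t$. So $U^\top c^t$ is already known, and its coordinates $i\ge t$ vanish. By Lemma~\ref{le:X} (ii), there is a correct answer that involves only $p_0,\dots,p_t$, and we return it.

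If $z$ is chosen after at most $k$ calls, take the remaining columns orthogonal to all queries and to $z$, and let $V:=\operatorname{span}\{p_{k+1},\dots,p_{2k}\}$. Each column must be orthogonal to at most $3k+1$ vectors, so this is possible. If instead a call number $k+1$ is made, take the remaining columns orthogonal to $c^1,\dots,c^k$ and answer according to $C$ from then on.

Item (i) follows from Lemma~\ref{le:X} (i). Item (ii) follows from Lemma~\ref{le:X} (iii), applied to $(5/d)U^\top x$ and $U^\top u$; it is trivial when $\langle e,u\rangle<0$.
\end{proof}

\subsection{The lower bound for Dykstra's method}

For $A=C$, $B=\R e$ and $a=\tau e$, the operator of Example~\ref{ex:ops} (c) is
\[
T_C(z):=\tau e+\big(z-P_C(z)\big)^\perp .
\]

\begin{theorem}\label{th:lower}
Let $m\ge1$, $0<\eps\le D/(60\sqrt m)$ and $\rho\ge18\eps$. Put
\[
\Lambda:=\ln\frac{\rho}{6\eps},\qquad k:=\Big\lfloor\frac{D^2\Lambda^2}{3200\,m\eps^2}\Big\rfloor,
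\]
and let $n\ge3k+2$. There is $\tau>0$ such that, for every deterministic algorithm, there are compact convex sets $C_1,\dots,C_m\subset\R^n$, containing $0$ and of diameter at most $D/m$, and LO oracles for them, with the following properties. The operator $T:=T_{C_1}\times\dots\times T_{C_m}$ has a fixed point within distance $\rho$ of $a^0:=(\tau e,\dots,\tau e)$, and the algorithm does not solve Problem~\eqref{eq:P} within
\[
\frac{D^2}{12800\,\eps^2}\ln^2\frac{\rho}{6\eps}
\]
LO calls.
\end{theorem}
\begin{proof}
Put $d:=D/m$, $\eps_0:=2\eps/\sqrt m$, $\rho_0:=\rho/\sqrt m$, $\gamma:=5\eps_0/d$ and $\tau:=\rho_0/(\gamma\sqrt{2k})$. The hypotheses give
\[
\Lambda=\ln\frac{\rho_0}{3\eps_0}>1,\qquad k\ge1,\qquad\gamma\le\frac16,\qquad4\gamma\sqrt{2k}\le\Lambda,\qquad\tau\ge\frac{4\rho_0}{\Lambda}\ge4\eps_0 .
\]
Answer the calls for each set by a separate copy of the rule in Lemma~\ref{le:resist}. For each resulting set $C$, item (i) gives $P_C(\tau(e+\bar y))=0$. So $\tau(e+\bar y)$ is a fixed point of $T_C$ at distance $\rho_0$ from $\tau e$. This proves the first property.

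Let $C$ be a set that received at most $k$ calls, and let $z$ be the corresponding block of the output. We claim that $\|z-T_C(z)\|>\eps_0$. Suppose not, and put $x:=P_C(z)$ and $u:=z-x\in N_C(x)$. Since
\[
z-T_C(z)=(\langle e,z\rangle-\tau)e+x^\perp,
\]
we have $\|x^\perp\|\le\eps_0$ and $\langle e,u\rangle\ge\tau-2\eps_0\ge\tau/2$. The subspace $V$ is orthogonal to $e$ and $z$, so $P_V(u)=-P_V(x^\perp)$. Lemma~\ref{le:resist} (ii) now gives
\[
\eps_0\ge\|P_V(u)\|\ge\gamma\sqrt k\,\exp(-\Lambda)\,\frac\tau2=\frac{3\eps_0}{2\sqrt2}>\eps_0 .
\]
This contradiction proves the claim.

Since $k\ge1$, the number of calls in the statement is at most $mk/2$. With so few calls, at least $m/2$ sets receive at most $k$ calls each. The squared residual of the output then exceeds $(m/2)\eps_0^2>\eps^2$.
\end{proof}

If $m\rho\eps\le D^2$, the first term of the bound in Theorem~\ref{th:upper} is $O(D^2/\eps^2)$. Hence Theorems~\ref{th:upper} and \ref{th:lower} together prove \eqref{eq:main}.

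\subsection{Near-stationary points of convex functions}

Let $f$ be convex and $L$-Lipschitz, with a minimizer of norm at most $\rho$. An oracle call returns the value of $f$ and a subgradient at a given point. We call $z$ \emph{$(\delta,\eps)$-near-stationary} if some $y$ with $\|y-z\|\le\delta$ has a subgradient of norm at most $\eps$.

\begin{theorem}\label{th:stat}
Let $0<\eps\le L/30$ and $\rho\ge6\delta>0$. In every dimension, a $(\delta,\eps)$-near-stationary point can be found deterministically with $O(L^2\eps^{-2}\log^2(\rho/\delta))$ calls. Let $k:=\lfloor L^2\ln^2(\rho/(2\delta))/(800\eps^2)\rfloor$. In dimension at least $3k+1$, every deterministic algorithm needs more than $k$ calls in the worst case.
\end{theorem}
\begin{proof}
We first prove the upper bound. Given $a$ and $\lambda>0$, let $y$ be the proximal point, so that $y+\lambda g=a$ with $g\in\partial f(y)$. Starting from $x_0:=a$, put
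\[
x_{i+1}:=(ix_i+a-\lambda g_i)/(i+1),\qquad g_i\in\partial f(x_i).
\]
Then $(i+1)(x_{i+1}-y)=i(x_i-y)-\lambda(g_i-g)$. By monotonicity,
$(i+1)^2\|x_{i+1}-y\|^2\le i^2\|x_i-y\|^2+4\lambda^2L^2$. Hence $\|x_K-y\|\le2\lambda L/\sqrt K$.

Take $J:=\lceil\log_2(2\rho/\delta)\rceil$, $K:=\lceil22JL^2/\eps^2\rceil$ and $a^0:=0$. For $j=0,\dots,J$, run this iteration with $a=a^j$ and $\lambda=2^{J-j}\delta/\eps$, and put $a^{j+1}:=x_K$. Let $(y^j,g^j)$ be the exact pair of stage $j$. Lemma~\ref{le:pyth} gives $\|g^0\|\le\eps/2$ and $\|g^{j+1}\|^2\le\|g^j\|^2+16L^2/K$. Thus $\|g^J\|\le\eps$ and $\|a^{J+1}-y^J\|\le\delta$, after $(J+1)K$ calls.

For the lower bound, use Lemma~\ref{le:resist} with $d=L$ and $\eps_0=\eps$. Put $\tau:=\rho/(\gamma\sqrt{2k})$ and
\[
f(y):=\max_{x\in C}\langle\tau e+y,x\rangle,\qquad y\in e^\perp.
\]
This function is nonnegative and $L$-Lipschitz, and it vanishes at $\tau\bar y$, which has norm $\rho$. Its subgradients at $y$ are the vectors $x^\perp$ with $x\in C$ and $\tau e+y\in N_C(x)$. In particular, one LO call answers one call for $f$. Let $z$ be returned after at most $k$ calls, and let $y$ have a subgradient of norm at most $\eps$. Since $4\gamma\sqrt{2k}\le\ln(\rho/(2\delta))$, Lemma~\ref{le:resist} (ii) gives $\|y-z\|\ge\|P_V(y)\|\ge\sqrt2\,\delta$.
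\end{proof}

\section{Parallel methods with many sets}\label{sec:many}

For $m$ sets of diameter $d$, the bound \eqref{eq:main} amounts to about $md^2/\eps^2$ calls per set, because all sets share one error budget. We now allow each projection its own error $\eps$, and remove the factor $m$ up to logarithms.

Let $C:=C_1\times\dots\times C_m$ and $T:=S\circ R_C$, with $S$ nonexpansive. A fixed point of $T$ is a solution of $z=S(2w-z)$, $w=P_C(z)$. This form includes every system $z=Q(w)$, $w=P_C(z)$ with $Q$ nonexpansive: take $S:=Q\circ(2I-Q)^{-1}$. The cyclic shift $Q$ gives cycles of projections, and the projection $Q$ onto the diagonal gives averaged projections. In this section \emph{only LO calls are counted}: we assume that $S$ is known and that equations not involving the sets are solved exactly.

\begin{theorem}\label{th:many}
Let $m\ge3$, let each $C_i$ have diameter at most $d$, and let $0<\eps\le d$. Suppose that $T$ has a fixed point within a known distance $\rho$ of $a^0$. Then one can find $z$ and $w$ such that
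\[
z=S(2w-z),\qquad\|w_i-P_{C_i}(z_i)\|\le\eps,\quad i=1,\dots,m,
\]
with $O\big(d^2\eps^{-2}\log^2m\,\log^3(m(\rho+d)/\eps)\big)$ LO calls for each set.
\end{theorem}
\begin{proof}
We re-anchor in a non-Euclidean norm and solve each stage by mirror descent \cite{NY}.

\emph{The norm.} Let $p':=2\ln m$ and $1/p+1/p'=1$, so that $1<p\le2$. Put $|u|:=(\sum_i\|u_i\|^p)^{1/p}$, with dual norm $|\cdot|_*$. Then $\|u\|\le|u|\le\sum_i\|u_i\|$ and $\max_i\|v_i\|\le|v|_*$. Also $|x-x'|_*\le m^{1/p'}d\le2d$ for $x,x'\in C$. The function $\omega:=|\cdot|^2/2$ is continuously differentiable, with $\langle\nabla\omega(u),u\rangle=|u|^2$ and $|\nabla\omega(u)|_*=|u|$. It is $(p-1)$-strongly convex for $|\cdot|$. This is the $2$-uniform convexity of $L_p$ \cite{BCL}, which contains our space isometrically.

\emph{The operator.} Define $A$ by $-u\in A(w)\iff w+u=S(w-u)$. It is monotone because $S$ is nonexpansive, and $I+A$ is onto. So $A$ is maximal monotone by Minty's theorem \cite{BC}. Fix $w^0\in C$ and put
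\[
\eps_1:=\eps/8,\qquad\mu:=\eps_1/(2d),\qquad W(u):=(A+\mu I)^{-1}(\mu w^0-u).
\]
The map $-W$ is monotone and $(1/\mu)$-Lipschitz. By construction,
\begin{equation}\label{eq:W}
w=W(u),\quad z=w+u+\mu(w-w^0)\quad\Longrightarrow\quad z=S(2w-z).
\end{equation}
Let $\sigma$ be the support function of $C$. The operator $F:=\partial\sigma-W$ is maximal monotone.

\emph{One stage.} Given $c$ and $\lambda>0$, put $h:=\omega(\cdot-c)/\lambda$. The strongly monotone operator $F+\nabla h$ has a unique zero $u^*$. The vector $v^*:=-\nabla h(u^*)\in F(u^*)$ satisfies
\begin{equation}\label{eq:dual}
|u^*-c|=\lambda|v^*|_*,\qquad\langle v^*,u^*-c\rangle=-\lambda|v^*|_*^2 .
\end{equation}
Put $g^*:=v^*+W(u^*)\in\partial\sigma(u^*)$, $t_k:=(k+1)(k+2)/2$ and $y^0:=c$. For $k\ge1$, obtain $g^k\in\partial\sigma(y^{k-1})$ by one LO call per set. Then let $y^k$ solve the strongly monotone equation
\[
t_{k-1}\big(\nabla h(y^k)-\nabla h(y^{k-1})\big)+(k+1)\big(\nabla h(y^k)+g^k-W(y^k)\big)=0 .
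\]
Let $B(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$, $B_k:=B(u^*,y^k)$ and $\Delta:=|y^k-y^{k-1}|$. Subtract $(k+1)(\nabla h(u^*)+g^*-W(u^*))=0$ from the equation and multiply by $y^k-u^*$. The term involving $W$ is nonnegative, and
\begin{align*}
\langle\nabla h(y^k)-\nabla h(y^{k-1}),y^k-u^*\rangle&=B_k-B_{k-1}+B(y^k,y^{k-1}),\\
\langle\nabla h(y^k)-\nabla h(u^*),y^k-u^*\rangle&\ge B_k,\\
\langle g^k-g^*,y^k-u^*\rangle&\ge\langle g^k-g^*,y^k-y^{k-1}\rangle\ge-2d\Delta .
\end{align*}
Since $t_k=t_{k-1}+k+1$, we conclude that
\[
t_kB_k-t_{k-1}B_{k-1}\le2d(k+1)\Delta-t_{k-1}\frac{p-1}{2\lambda}\Delta^2\le\frac{8\lambda d^2}{p-1}.
\]
If $|v^*|_*\le d$, then $B_0=\lambda|v^*|_*^2/2\le\lambda d^2$. Summing and using strong convexity, we then get
\begin{equation}\label{eq:md}
|y^K-u^*|\le\frac{6\lambda d}{(p-1)\sqrt K}.
\end{equation}

\emph{All stages.} Let $J$ be the least integer with $2^J\mu\ge4m(\rho+d)/\eps_1$. Put $\lambda_j:=2^{J-j}\mu$, $c^0:=a^0-w^0$ and $K:=\lceil(48Jd/((p-1)\eps_1))^2\rceil$. For $j=0,\dots,J$, run the stage with $(c^j,\lambda_j)$, and let $c^{j+1}$ be its output $y^K$. Denote its exact pair by $(u^j,v^j)$. Each set receives $(J+1)K$ calls, which is the stated bound.

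Let $\bar z$ be the given fixed point, $\bar w:=P_C(\bar z)$ and $\bar u:=\bar z-\bar w$. Then $\bar w\in\partial\sigma(\bar u)$, $-\bar u\in A(\bar w)$ and $|c^0-\bar u|\le m(\rho+d)$. With $w':=W(u^0)$, the monotonicity of $\partial\sigma$ and of $A$ gives
\[
\langle v^0,u^0-\bar u\rangle\ge\mu\langle w'-\bar w,w'-w^0\rangle\ge-\mu\|\bar w-w^0\|^2/4\ge-\mu md^2/4 .
\]
By \eqref{eq:dual}, $\lambda_0|v^0|_*^2\le m(\rho+d)|v^0|_*+\mu md^2/4$. Hence
\[
|v^0|_*\le m(\rho+d)/\lambda_0+\sqrt{\mu md^2/(4\lambda_0)}\le\eps_1/2 .
\]
Next, $\langle v^{j+1}-v^j,u^{j+1}-u^j\rangle\ge0$ and \eqref{eq:dual} give
\[
\lambda_{j+1}|v^{j+1}|_*\big(|v^{j+1}|_*-|v^j|_*\big)\le\big(|v^{j+1}|_*+|v^j|_*\big)\,|c^{j+1}-u^j| .
\]
Thus $|v^{j+1}|_*\le|v^j|_*+2|c^{j+1}-u^j|/\lambda_{j+1}$. By \eqref{eq:md} and induction, each stage adds at most $\eps_1/(2J)$, and $|v^j|_*\le\eps_1\le d$ for all $j\le J$.

\emph{The output.} Let $u:=c^{J+1}$, and define $w$ and $z$ by \eqref{eq:W}. By \eqref{eq:md}, $\|u-u^J\|\le\mu\eps_1$, so $\|w-W(u^J)\|\le\eps_1$. The point $g:=v^J+W(u^J)$ lies in $\partial\sigma(u^J)$. Therefore $g_i=P_{C_i}(g_i+u_i^J)$ and $\|w_i-g_i\|\le2\eps_1$. It follows that
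\[
\|z_i-g_i-u_i^J\|\le2\eps_1+\mu\eps_1+\mu(d+2\eps_1)\le4\eps_1 .
\]
Since $P_{C_i}$ is nonexpansive, $\|w_i-P_{C_i}(z_i)\|\le6\eps_1\le\eps$.
\end{proof}

\section{Conclusions}\label{sec:conc}

The feasible inexact projections of \cite{DFP} can be used in any projection operator without multiplying the inner cost by the number of outer iterations. In the range \eqref{eq:main}, the whole computation costs order $\log^2(\rho/\eps)$ times the standard bound for one accurate iteration. In high dimension no deterministic algorithm does better in the worst case.

RCondG solves the same fixed point problem as the original method, but it does not follow the same trajectory. We have not optimized its constants or tested it numerically. We leave open the lower bound for randomized algorithms, the exact cost when $\rho>D^2/(m\eps)$, and the exact logarithmic factors in Theorem~\ref{th:many}. Our results do not cover the cyclic form of Dykstra's method for three or more sets. It would also be interesting to know whether a whole run costs only polylogarithmically more than one projection on strongly convex sets, where a projection is much cheaper \cite{GL}.

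\end{document}
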